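# Horn Disjunctive Linear Relations by a Single Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Jonsson and Bäckström, and independently Koubarakis, proved that satisfiability over the reals of finite sets of Horn Disjunctive Linear Relations (Horn DLRs) with rational coefficients can be decided in polynomial time. We give a short proof of this theorem. From the input we write down one system of non-strict linear inequalities and check that it is feasible exactly when the input is satisfiable. The proof needs no propagation algorithm, no test for disequations and no lemma on covering convex sets by hyperplanes. The only result it quotes is that linear feasibility is decidable in polynomial time.

## Introduction

Temporal information often combines arithmetic with alternatives. Suppose that two meetings occupy the intervals $[a,b]$ and $[c,d]$, and that if they start together, then the first must be at least 15 minutes shorter than the second. This is the constraint

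$$(a\neq c)\ \vee\ (b-a+15\le d-c).$$

It is a *Horn DLR*, that is, a disjunction of linear relations of which all but at most one are disequations. Jonsson and Bäckström (1996, Theorem 19) and Koubarakis (1996) showed that satisfiability of such constraints is decidable in polynomial time. The theorem covers both the ORD-Horn algebra (Nebel & Bürckert 1995) and simple temporal constraints (Dechter, Meiri, & Pearl 1991).

The proofs known to us follow a common plan. An algorithm repeatedly calls a linear programming routine to find disequations that cannot hold, and propagates the consequences. A geometric lemma then shows that the surviving disequations can be satisfied simultaneously.

We replace this plan by a direct translation into linear inequalities. The starting point is that $(f\le 0)\vee(g\ne0)$ holds at a point exactly when $f\le M|g|$ there for some $M>0$. If $f$ and $g$ are homogeneous, the factor $M$ can be absorbed into a fresh copy of the variables, and so can the choice of sign in $|g|$. What remains is linear.

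The next two sections fix notation and state what we need from linear programming. We then give the translation and its proof, and finish by comparing it with earlier work.

## Disjunctive Linear Relations

**Definition 1** A *linear relation* over the real variables $x_1,\dots,x_n$ has the form $\alpha\,r\,\beta$, where $r\in\{<,\le,=,\ne,\ge,>\}$ and $\alpha,\beta$ are polynomials of degree at most one with rational coefficients written in binary. It is a *disequation* if $r$ is $\ne$. A *Horn DLR* is a finite disjunction of linear relations, at most one of which is not a disequation. HornDLRSat is the problem of deciding whether a given finite set $\Gamma$ of Horn DLRs is *satisfiable*, that is, whether some point of $\mathbb R^n$ makes all its members true.

We first make the rewriting that Jonsson and Bäckström also use. Move all terms to the left, and remove $\ge$ and $>$ by changing signs. Writing $D$ for a possibly empty disjunction of disequations, replace

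- $(p=0)\vee D$ by the two DLRs $(p\le0)\vee D$ and $(-p\le0)\vee D$;
- $(p<0)\vee D$ by the two DLRs $(p\le0)\vee D$ and $(p\ne0)\vee D$.

Add the false disjunct $1\le0$ to every DLR that has no inequality.

Next, write each $q\ne0$ as $(q>0)\vee(-q>0)$, and multiply all constant terms by a new variable $x_0$. Every polynomial becomes a *form*, meaning a homogeneous linear function on $\mathbb R^{n+1}$. We let $e$ denote the form $e(x)=x_0$. Every DLR now has the following shape.

**Definition 2** A *clause* $(f,G)$ consists of a form $f$ and a finite, possibly empty, set of forms $G$ with $G=-G$. It stands for the condition

$$f(x)\le0\ \vee\ \bigvee_{g\in G}g(x)>0.$$

The rewriting takes polynomial time, and the solutions of $\Gamma$ correspond to the solutions of its clauses with $e(x)=1$. Multiplying $x$ by a positive number does not affect the truth of a clause. Hence $\Gamma$ is satisfiable as soon as its clauses have a solution with $e(x)>0$.

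## Linear Programming

We use one external result.

**Theorem 3** (Khachiyan 1979) Given a rational matrix $A$ and a rational vector $b$, written in binary, one can decide in polynomial time whether $Ay\le b$ is *feasible*, that is, has a real solution.

This is the case of HornDLRSat with no disjunctions, disequations or strict inequalities. Any proof of the main theorem must therefore quote it or reprove it.

## Satisfiability of Horn DLRs

Let $\Gamma$ be a finite set of Horn DLRs, rewritten as clauses. Let $H$ consist of $e$ and all forms in the sets $G$ of these clauses, and put $m=|H|$. For each $h\in H$ and each *level* $t=1,\dots,m+1$, take a vector $w_{h,t}$ of $n+1$ real unknowns. Figure 1 defines a system of linear inequalities in these unknowns. An empty sum is zero.

> $$e(w_{e,1})\ge1\tag{1}$$
>
> $$f(w_{h,t})\ \le\ \sum_{g\in G}g(w_{g,t+1})\tag{2}$$
>
> for every clause $(f,G)$, every $h\in H$ and every $t=1,\dots,m$.

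*Figure 1: The system $L(\Gamma)$.*

We prove soundness first and completeness second.

**Lemma 4** If $L(\Gamma)$ is feasible, then $\Gamma$ is satisfiable.

**Proof:** Fix a solution of $L(\Gamma)$. Call a vector $z$ *$t$-good* if it is a non-negative linear combination of the vectors $w_{h,s}$ with $s\le t$, and at least $t$ forms of $H$, including $e$, are positive at $z$. By (1), $w_{e,1}$ is 1-good. Choose a $t$-good $z$ with $t$ as large as possible; necessarily $t\le m$. Since $e(z)>0$, it suffices to show that $z$ satisfies every clause.

Suppose that $z$ violates $(f,G)$. Then $f(z)>0$, and every form in $G$ vanishes at $z$ because $G=-G$. From $f(z)>0$ we get $f(w_{h,s})>0$ for some $h\in H$ and $s\le t$. By (2), $g(w_{g,s+1})>0$ for some $g\in G$. Put

$$z'=z+\varepsilon\,w_{g,s+1}.$$

For small $\varepsilon>0$, every form of $H$ that is positive at $z$ is still positive at $z'$. The form $g$ is zero at $z$ and positive at $z'$. Thus $z'$ is $(t+1)$-good, contradicting the choice of $t$. □

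**Lemma 5** If $\Gamma$ is satisfiable, then $L(\Gamma)$ is feasible.

**Proof:** Let $x$ satisfy all clauses, with $e(x)=1$. For sufficiently large $M>0$, every clause $(f,G)$ has

$$f(x)\ \le\ M\sum_{g\in G}\max\{g(x),0\},\tag{3}$$

since either $f(x)\le0$ or the sum is positive. Put $w_{h,t}=M^{t-1}x$ if $h(x)>0$, and $w_{h,t}=0$ otherwise. Then $w_{e,1}=x$, so (1) holds. The right side of (2) equals $M^t\sum_{g\in G}\max\{g(x),0\}$, which is non-negative. The left side is $0$ or $M^{t-1}f(x)$. Hence (2) follows from (3). □

The numbers $\varepsilon$ and $M$ do not occur in $L(\Gamma)$, so they never have to be computed or bounded.

**Theorem 6** HornDLRSat can be decided in polynomial time.

**Proof:** If there are $k$ clauses, then $L(\Gamma)$ has $km^2+1$ inequalities in $(n+1)m(m+1)$ unknowns. Apart from $0$ and $\pm1$, its coefficients are copied from the clauses, up to sign. It can therefore be written down in polynomial time. By Lemmata 4 and 5, one application of Theorem 3 decides whether $\Gamma$ is satisfiable. □

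## Comparison

The shortest earlier argument that we know is the propagation proof in its streamlined form. Delete every disequation that is inconsistent with the inequalities currently occurring as unit clauses, and repeat until nothing changes. Accept unless a clause becomes empty or these inequalities become infeasible. Bodirsky and Mamino (2015, Section 6) present this loop compactly for a related class of Horn formulas. For Horn DLRs, the argument has three components besides Theorem 3. We locate them by the numbering of Jonsson and Bäckström (1996).

1. *A test for a disequation.* Consistency of a polyhedron with one disequation is reduced to linear programming, through optimization or through strict inequalities (their Lemma 8).
2. *Independence.* Finitely many disequations that are separately satisfiable in a non-empty convex set are jointly satisfiable there (their Lemmata 13 and 14; see also Lassez & McAloon 1992).
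3. *Analysis of the loop.* Each step preserves satisfiability, both answers are correct, and the number of steps is polynomial (their Lemmata 15–18 and Theorem 19).

The framework of Cohen *et al.* (2000) establishes the third component for general constraint classes, with counterparts of the first two as hypotheses. Applying it to Horn DLRs still requires all three.

In the present proof, the first component disappears because $L(\Gamma)$ has only non-strict inequalities and no objective function. There is no loop to analyse, and the input is never modified after the initial rewriting. The work of the second and third components is done by the single extremal choice in Lemma 4, whose only geometric ingredient is that strict inequalities survive a small perturbation. In exchange, we introduce the variable $x_0$ and make the substitution in Lemma 5. This is the sense in which the proof is simpler.

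The individual devices have precedents. A small step towards a witness is the familiar move behind proofs of independence. Homogenizing and taking one copy of the variables per disjunct is standard in disjunctive programming (Balas 1979). Freund, Roundy, and Todd (1985) use the freedom of scaling to find all implicit equalities of a polyhedron with one linear program. Our levels can be read as rounds of propagation laid out in advance. Rydval and Spiess (2026) likewise encode rounds of an algorithm in gadgets that grow with the input, in reductions from qualitative temporal problems to finite-domain problems. We are not aware of an earlier appearance of the system $L(\Gamma)$.

## Discussion

The Horn condition enters the argument through the symmetry $G=-G$. It ensures that the form $g$ in Lemma 4 is zero at $z$, so that an arbitrarily small step makes it positive. For an unrestricted disjunction of inequalities, $g(z)$ could be negative and the step would fail.

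The proof also shows that a satisfiable input has a rational solution. In Lemma 4, start from a rational solution of $L(\Gamma)$, and allow only rational combinations and rational $\varepsilon$.

We claim no improvement in running time. The system $L(\Gamma)$ is considerably larger than the linear programs solved during propagation, and propagation may well remain the better method in practice.

## Conclusion

A finite set of Horn DLRs with rational coefficients is satisfiable over the reals exactly when the linear system in Figure 1 is feasible. One direction follows from an extremal choice and the other from a substitution. The full tractability theorem thus follows from a single linear feasibility test.

## References

Balas, E. 1979. Disjunctive programming. *Annals of Discrete Mathematics* 5:3–51.

Bodirsky, M., and Mamino, M. 2015. Tropically convex constraint satisfaction. arXiv:1506.04184.

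Cohen, D.; Jeavons, P.; Jonsson, P.; and Koubarakis, M. 2000. Building tractable disjunctive constraints. *Journal of the ACM* 47(5):826–853.

Dechter, R.; Meiri, I.; and Pearl, J. 1991. Temporal constraint networks. *Artificial Intelligence* 49:61–95.

Freund, R. M.; Roundy, R.; and Todd, M. J. 1985. Identifying the set of always-active constraints in a system of linear inequalities by a single linear program. Working paper, Sloan School of Management, MIT.

Jonsson, P., and Bäckström, C. 1996. A linear-programming approach to temporal reasoning. In *Proceedings of the 13th National Conference on Artificial Intelligence (AAAI-96)*. AAAI Press.

Khachiyan, L. G. 1979. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady* 20:191–194.

Koubarakis, M. 1996. Tractable disjunctions of linear constraints. In *Principles and Practice of Constraint Programming (CP-96)*, Lecture Notes in Computer Science 1118. Springer.

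Lassez, J.-L., and McAloon, K. 1992. A canonical form for generalized linear constraints. *Journal of Symbolic Computation* 13(1):1–24.

Nebel, B., and Bürckert, H.-J. 1995. Reasoning about temporal relations: A maximal tractable subclass of Allen's interval algebra. *Journal of the ACM* 42(1):43–66.

Rydval, J., and Spiess, C. 2026. Sampling as a reduction between constraint satisfaction problems. arXiv:2612.39370.
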